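# Nonconvex Support Vector Classification of Gaussian Data near the Convexity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended ν-SVC, or β-SVC with β = 1 − ν, becomes nonconvex when β passes a threshold β̄. We ask how far beyond β̄ warm-started local search still finds the global minimizer. We consider m examples from two balanced Gaussian classes in ℝⁿ with identity covariance and fixed separation, where n and m/n are large. The answer is a distance of order 1/n, however large m is. If β is uniform on (β̄, β̄ + ε), Takeda's modified algorithm fails with probability O(nε + e⁻ⁿ). For 1/m ≤ ε ≤ c/n, continuation in β with vanishing step size does fail on an expected fraction Ω(nε) of this interval. For 1/n ≤ ε ≤ c/log³(m/n), with probability 1 − O(1/n), the global minimizer is among the best exp(O(nε log(1/ε))) basic solutions of the last linear program of the local search. It can then be computed by ranking them.

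**Key words.** extended ν-SVM, conditional value-at-risk, global optimization, warm start, Kac–Rice formula, extreme point ranking

## 1 Introduction

Extended ν-SVC of Perez-Cruz et al. [11] continues the ν-support vector classifier [12] to small values of ν, where the original method has only a trivial solution. With $\beta=1-\nu$ it coincides with β-SVC, which minimizes the conditional value-at-risk of the negative margins [7, 13]. The problem is equivalent to a convex one below a data-dependent threshold $\bar\beta$, and is nonconvex beyond it.

Takeda [13] gave a local search method that solves a finite sequence of linear programs (LPs). In the experiments of [13], β is raised step by step through $\bar\beta$, and each run starts from the previous solution. At $\bar\beta$ itself the global minimizer is easy to find. How far beyond $\bar\beta$ does this procedure remain globally optimal, and what does an exact solution cost after that?

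Takeda and Sugiyama [15] gave a finite global algorithm, and the local method was generalized in [14]. We know of no earlier result that quantifies how the difficulty grows with $\beta-\bar\beta$. Local minimizers have been studied in related settings: for finely discretized convex surfaces [5], for high-dimensional empirical risks [9], and for a nonsmooth empirical risk with a benign population risk [17]. A glassy phase of the hinge loss on the sphere is described by methods of statistical physics in [6].

In this paper we answer both questions for two balanced isotropic Gaussian classes, with $m$ examples in dimension $n$ and with $n$ and $m/n$ large. On the interval $(\bar\beta,\bar\beta+\varepsilon)$ we show the following.

- For uniformly random β, the warm-started algorithm of [13] is globally optimal with probability $1-O(n\varepsilon+e^{-n})$ (Proposition 1).
- The order $n\varepsilon$ is attained by continuation with vanishing step size when $1/m\le\varepsilon\le c/n$. More data therefore do not widen the window $1/n$ (Proposition 2).
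- For uniformly random β and $1/n\le\varepsilon\le c/\log^3(m/n)$, a ranking step gives the exact global minimizer with probability $1-O(1/n)$. It uses $\exp(O(n\varepsilon\log(1/\varepsilon)))$ LPs and basic solutions (Proposition 3).

The last bound is polynomial in $n$ for $\varepsilon$ of order $1/n$, and it is $e^{o(n)}$ whenever $\varepsilon\to0$. Complete enumeration examines about $\binom m{n+1}$ bases.

## 2 Nonconvex Problem near the Threshold

Half of the labels $y_1,\dots,y_m$ are $+1$ and half are $-1$. The examples $x_i\sim N(y_i\mu,I_n)$ are independent, with $\mu\ne0$. Thus the vectors $a_i=y_ix_i$ are independent $N(\mu,I_n)$. Put $\hat\mu=\mu/\|\mu\|$.

Positive constants $c,C$ depend only on $\|\mu\|$ and may change between occurrences. **Throughout, $n$ and $m/n$ exceed a sufficiently large constant of this kind.**

With $\nu=1-\beta$, β-SVC is
$$
\begin{array}{ll}
\min & \alpha+\dfrac1{\nu m}\sum_i z_i\\[2mm]
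\text{subject to} & z_i+y_i(\langle w,x_i\rangle+b)+\alpha\ge0,\quad z_i\ge0,\quad \|w\|=1 .
\end{array}\tag{1}
$$
Set $t_\pm=-\alpha\mp b$, $\bar t=(t_++t_-)/2$ and $[x]^-=\max\{-x,0\}$. After eliminating $z$ and multiplying by ν, the objective becomes
$$
Q_\nu(w,t)=-\nu\bar t+\frac1m\sum_i[r_i]^-,\qquad r_i=\langle a_i,w\rangle-t_{y_i}. \tag{2}
$$
A negative value requires $\alpha<0$. Rescaling to $\alpha=-1$ shows that the optimal value is negative exactly when ν exceeds
$$
\bar\nu=1-\bar\beta=\min_{w,b}\frac1m\sum_i[\langle a_i,w\rangle+y_ib-1]^- \tag{3}
$$
(cf. [4]). We call a normalized solution of this LP the *threshold solution*.

Let LP$(w_k)$ be Problem (1) with $\|w\|=1$ replaced by $\langle w_k,w\rangle=1$. The *modified algorithm* [13] computes a basic optimal solution of LP$(w_k)$ and normalizes it to obtain $w_{k+1}$. It stops when $w_{k+1}=w_k$. If the optimal value of (1) is positive, the objective decreases strictly until the algorithm stops.

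Almost surely, no point with $w\neq0$ has more than $n+1$ zero residuals $r_i$. A *vertex* is a point with $\|w\|=1$ and exactly $n+1$ zero residuals. Their index set $B$, the *basis*, contains both labels and determines the vertex up to sign. The basic feasible solutions of LP$(w_k)$ are nondegenerate and are multiples of vertices.

A vertex is *stationary* if there are λ and $u\in\mathbb R^m$ with
$$
\frac1m\sum_iu_ia_i=-\lambda w,\qquad \frac1m\sum_iu_i=\nu,\qquad \sum_iy_iu_i=0, \tag{4}
$$
where $u_i=1$ if $r_i<0$, $u_i=0$ if $r_i>0$, and $0<u_i<1$ on $B$. Then $\lambda=Q_\nu(w,t)$. We write $s_i=\min\{u_i,1-u_i\}$, and a superscript $\perp$ denotes projection onto $w^\perp$.

The feasible points of LP$(w)$ are $(w+\Delta,t+\tau)$ with $\Delta\perp w$. With $d_i=\langle a_i^\perp,\Delta\rangle-\tau_{y_i}$, (4) gives
$$
G:=Q_\nu(w+\Delta,t+\tau)-\lambda=\frac1m\sum_i\big([r_i+d_i]^-+u_i(r_i+d_i)\big). \tag{5}
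$$
Every summand is nonnegative, and for $i\in B$ it is at least $s_i|d_i|$. Hence a stationary vertex is the unique optimal solution of its own LP. It is therefore a local minimizer [13, Proposition 2].

The converse holds for all but finitely many ν. At a fixed vertex, (4) determines $u_B$ as an affine function of ν. Its slope is a nonzero linear relation among the vectors $(a_i^\perp,y_i)$, $i\in B$. Any $n$ of these are almost surely independent, so no component of the slope vanishes. Discard the finitely many ν for which $m\nu/2$ is an integer, or for which some vertex has $u_i\in\{0,1\}$ with $i\in B$.

For the remaining ν, the minimizer of $Q_\nu(w,\cdot)$ is unique. Since normalization lowers a positive value, a local minimizer of positive value is the unique optimum of its LP. By LP duality, such local minimizers and the outputs of the algorithm are stationary vertices.

For unit $w$, we have $\min_t\mathbb EQ_\nu(w,t)=\varphi(z_\nu)-\nu\langle\mu,w\rangle$, where φ is the standard normal density and $z_\nu$ is the ν-quantile. The population threshold $\nu_0$ is the unique root of $\varphi(z_\nu)=\nu\|\mu\|$ in $(0,1)$. The only zero of $\mathbb EQ_{\nu_0}$ is at $w=\hat\mu$ and $t_\pm=t_0:=\|\mu\|+z_{\nu_0}>0$.

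**Lemma 1.** *There are constants $\lambda_0,\varepsilon_1,C_1$, with $2t_0\varepsilon_1\le\lambda_0$ and $4\varepsilon_1\le\min\{\nu_0,1-\nu_0\}$, and an event $\mathcal E$ of probability at least $1-Ce^{-n}$ with the following properties. Call a point with $\|w\|=1$ low if $Q_\nu\le\lambda_0$. On $\mathcal E$ we have $|\bar\nu-\nu_0|\le\varepsilon_1$, and for all $|\nu-\nu_0|\le2\varepsilon_1$:*

*(a) Low points satisfy $\|w-\hat\mu\|\le1/2$ and $t_0/2\le t_\pm\le2t_0$.*

*(b) Low stationary vertices satisfy $\|w-\hat\mu\|\le C_1\sqrt{n/m}$.*

*(c) At a low stationary vertex, $G\ge c\min\{\rho,\rho^2\}$ whenever $\rho:=\|(\Delta,\tau)\|\ge\rho_0:=C_1\frac nm\log\frac mn$.*

*Proof.* We use standard tools from [2, 16].

(a) By symmetrization, contraction and Gaussian concentration, with probability $1-Ce^{-n}$ we have $|Q_\nu-\mathbb EQ_\nu|\le C\sqrt{n/m}$ for all unit $w$ and bounded $t$. Large $t$ are excluded because $Q_\nu$ is convex in $t$ and $\mathbb EQ_\nu$ is coercive. Uniqueness of the zero of $\mathbb EQ_{\nu_0}$ now gives (a) for small $\lambda_0,\varepsilon_1$. The population optimum changes sign at $\nu_0$, which locates $\bar\nu$.

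(b) Put $\xi_i=a_i-\mu$. With probability $1-e^{-n}$, the matrix with rows $\xi_i$ has norm at most $3\sqrt m$. Fix such data, a unit vector $v$, and one class. Consider the supremum over half-spaces $H$ of the Rademacher average $m^{-1}\sum_i\pm1_H(a_i)\langle\xi_i,v\rangle$ over that class.

By the entropy bound for VC classes, its mean is at most $C\sqrt{n/m}$. By bounded differences, it exceeds its mean by $x$ with probability at most $e^{-cmx^2}$. Take a union bound over a $1/2$-net of $5^n$ vectors $v$, and symmetrize. This shows that $m^{-1}\sum_i1_H(a_i)\xi_i$ is within $C\sqrt{n/m}$ of its mean, uniformly in $H$.

For $H=\{a:\langle a,w\rangle<t_\pm\}$ that mean is parallel to $w$. The basis contributes at most $3\sqrt{m(n+1)}/m$ to $m^{-1}\sum u_i\xi_i$. Since (4) gives $\nu\mu^\perp=-m^{-1}\sum u_i\xi_i^\perp$, (b) follows.

(c) By convexity we may assume $\rho\le1$. For fixed $w,t,\Delta,\tau$, the variables $r_i,d_i$ are independent Gaussians, and $\mathbb Ed_i^2\ge c\rho^2$ in at least one class. In that class, for a small constant $c'$, the event
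$$0<|r_i|<c'\rho,\qquad |d_i|>2c'\rho,\qquad r_id_i<0$$
has probability at least $c\rho$. These events form a class of VC dimension $O(n)$. By the relative deviation inequality [2], with probability $1-e^{-n}$, each of them that has probability at least $C\frac nm\log\frac mn$ contains at least half its expected number of examples. Each such example contributes at least $c'\rho/m$ to (5). ∎

From now on, $0<\varepsilon\le\varepsil_1/8$ and $\Lambda=4t_0\varepsilon$. On $\mathcal E$, two low points have $\langle w,w'\rangle\ge1/2$, and $Q_\nu=Q_{\bar\nu}+(\bar\nu-\nu)\bar t$.

For $0<\bar\nu-\nu\le\varepsilon_1$, the threshold solution has value at most $2t_0(\bar\nu-\nu)$. The same holds for every solution obtained from it by warm starts with increasing β. All these points, and the global minimizers, are therefore low. Every low stationary vertex satisfies
$$
\tfrac12t_0(\bar\nu-\nu)\le\lambda\le4t_0(\bar\nu-\nu). \tag{6}
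$$
The lower bound follows from $Q_{\bar\nu}\ge0$. For the upper bound, insert a multiple of the threshold solution into LP$(w)$.

## 3 Distribution of Local Minimizers

It is convenient to allow $\sum y_iu_i=\kappa$, for any integer κ, in (4). This corresponds to the objective $Q_\nu-\kappa(t_+-t_-)/(2m)$. For a nonnegative function Φ of the data, ν and a vertex, define
$$\mathsf M_\kappa(\Phi)=\mathbb E\int\sum\Phi\;d\nu .$$
The sum runs over the vertices that are stationary for $(\nu,\kappa)$ and satisfy
$$
\|w-\hat\mu\|\le C_1\sqrt{n/m},\qquad t_0/2\le t_\pm\le2t_0,\qquad\nu\ge\nu_0/4. \tag{7}
$$
Let $\mathsf M$ be $\mathsf M_0$ restricted to $|\nu-\nu_0|\le2\varepsilon_1$ and $0<\lambda\le\Lambda$. If $\beta-\bar\beta$ is uniform on $(0,\varepsilon)$, independently of the data, then for any property $\mathcal P$,
$$
\mathbb P(\mathcal E\text{ holds and some low local minimizer has }\mathcal P)\le\mathsf M(\mathcal P)/\varepsilon. \tag{8}
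$$

We first bound the total mass. The idea is to translate the data so that a given local minimizer becomes the solution of a single convex problem.

**Lemma 2.** *If $K\subset[-k,k]$ is an interval and $k\le1$, then $\mathsf M_\kappa(\bar t\,1\{\lambda\in K\})\le|K|e^{Cnk}$.*

*Proof.* The mean $\bar a\sim N(\mu,I/m)$ is independent of the centered data. Condition on the latter, which fixes $w$ and the residuals of every vertex. Fix ν and a vertex. Its objective value λ is affine in $\bar a$, with gradient $-\nu w$.

Translate all $a_i$ by
$$\zeta=(\lambda/\nu)(w-\hat\mu).$$
The affine map $\bar a\mapsto\bar a'=\bar a+\zeta$ has determinant $\langle w,\hat\mu\rangle$. The thresholds become $t'_\pm=t_\pm+\langle\zeta,w\rangle$, so (7) gives $0<\bar t\le(1+Ck)\bar t'$.

If the vertex was stationary, the new data satisfy $m^{-1}\sum u_ia_i'=-\lambda\hat\mu$. As in (5), the point $(w,t')/\langle w,\hat\mu\rangle$ is then the unique solution of LP$(\hat\mu)$, with value λ. Consequently, the images belonging to different vertices are disjoint.

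The optimal value $V(\nu)$ of LP$(\hat\mu)$ is concave in ν, and on these images $V'(\nu)=-\bar t'/\langle w,\hat\mu\rangle$. Since $\|\zeta\|\le Ck\sqrt{n/m}$, the ratio of the Gaussian densities at $\bar a$ and $\bar a'$ is at most $\exp(Ck\sqrt n\|g\|)$, where $g=\sqrt m(\bar a'-\mu)$. Changing variables gives
$$
\mathsf M_\kappa(\bar t\,1\{\lambda\in K\})\le(1+Ck)\,\mathbb E\Big[e^{Ck\sqrt n\|g\|}\int_{\{V'<0,\ V\in K\}}|V'|\,d\nu\Big].
$$
The integral is at most $|K|$ by concavity. Finally, $\mathbb Ee^{x\|g\|}\le e^{x\sqrt n+x^2/2}$ for $x\ge0$. ∎

Next we describe the data around a stationary vertex. This is a Kac–Rice calculation [1], related to the finite-sample law of regression quantiles [8]. Call $\omega=(B,w,t,r,u)$ the *configuration*.

For $|S|=n+1$, let $X_S$ be the matrix of $(\Delta,\tau)\mapsto(d_i)_{i\in S}$, and let $S_\pm$ be the two classes in $S$. Let $\mathsf P_\omega$ be the law of independent $a_i^\perp\sim N(\mu^\perp,I_{n-1})$ conditioned on $\sum u_ia_i^\perp=0$. Let $\mathsf P^*_\omega$ be this law reweighted in proportion to $(\det X_B)^2$. The corresponding expectations are $\mathsf E_\omega$ and $\mathsf E^*_\omega$.

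**Lemma 3.** *Under $\mathsf M_\kappa$, the conditional law of $(a_i^\perp)$ given ω is $\mathsf P_\omega^*$. Up to a factor depending only on $m,n$, the density of ω is*
$$
\prod_i\varphi(r_i+t_{y_i}-\langle\mu,w\rangle)\cdot\|u\|^{1-n}\exp\Big(-\frac{(\sum u_i)^2\|\mu^\perp\|^2}{2\|u\|^2}\Big)\cdot\mathsf E_\omega(\det X_B)^2. \tag{9}
$$
*The coordinates are $w,t,r_{B^c}$ and any $n$ components of $u_B$. Moreover, for $|S|=n+1$,*
$$
c|S_+||S_-|(n-1)!\le\mathsf E_\omega(\det X_S)^2\le C|S_+||S_-|(n-1)!. \tag{10}
$$

*Proof.* The map $(w,t)\mapsto r_B$ has Jacobian $|\det X_B|$. By the area formula, writing $a_i=(r_i+t_{y_i})w+a_i^\perp$ produces this factor and the product of normal densities.

Let $I=\{i:r_i<0\}$. By (4), the pair $(\sum_Ia_i^\perp,\nu)$ is an affine function of the $n$ free components of $u_B$, with Jacobian $2|\det X_B|/m$. Substitution gives a second determinant and the density of $\sum u_ia_i^\perp$ at zero. That density is the middle factor in (9).

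For (10), note that $\|u\|^2\ge m\nu-n-1\ge cm$. Take the first coordinate of $w^\perp$ along $\mu^\perp$. Under $\mathsf P_\omega$, the matrix with rows $a_i^\perp$, $i\in S$, has independent columns with covariance $I-u_Su_S^\top/\|u\|^2$. Only the first column has a nonzero mean, and the entries of that mean are bounded.

If $S$ has only one label, then $\det X_S=0$. Otherwise let Π project $\mathbb R^S$ onto the orthogonal complement of the two class indicators. Let $Z$ be the square matrix of projected columns, so that $(\det X_S)^2=|S_+||S_-|(\det Z)^2$. The column covariance Σ of $Z$ is a rank-one perturbation of the identity, with $I/2\preceq\Sigma\preceq I$. If $Z_1$ is the first column, then
$$\mathsf E_\omega(\det Z)^2=\det\Sigma\cdot(n-2)!\cdot\mathsf E_\omega\|\Sigma^{-1/2}Z_1\|^2 .$$
The last expectation lies between $n-1$ and $Cn$. ∎

The two lemmas together show that multipliers and residuals cannot concentrate.

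**Lemma 4.** *Let $\varepsilon\ge1/m$ and $0\le j,j'\le n$. For each basis and sign pattern of the residuals, choose at most $N$ pairs $J\subset B$, $J'\subset B^c$ of sizes $j,j'$. Let $F_{J,J'}(\omega)\ge0$ satisfy $\int F_{J,J'}\,dr_{J'}\le f(u_J)$, with signs and all other coordinates fixed. Then*
$$\mathsf M\Big(\sum F_{J,J'}\Big)\le C^{j+j'+1}\,\varepsilon e^{Cn\varepsilon}\,N\int_{[0,1]^j}f .$$

*Proof.* Fix the basis, the signs, a pair, and an index $i_0\in B\setminus J$. Under $\sum_\kappa\mathsf M_\kappa$, the multipliers $u_{B\setminus i_0}$ vary freely, and $u_{i_0}$ is determined by $\sum y_iu_i\in\mathbb Z$. Fix all free coordinates except $u_J$ and $r_{J'}$.

Partition the range of $(u_J,|r_{J'}|)$ into cells $[0,1]^j\times\prod_i(q_i-1,q_i]$, with positive integers $q_i$. Associate with each cell the one with indices $\max\{q_i-1,1\}$. This map is at most $2^{j'}$-to-one.

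By (7), changing one multiplier changes the logarithm of the middle factor of (9) by $O(1)$. The normal densities in (9) have bounded centers. Together with (10), this shows that the density anywhere in a cell is at most $C^{j+j'+1}$ times the density anywhere in its associated cell.

If a cell meets the support of $\mathsf M$, its associated cell satisfies (7) and
$$|\kappa|\le j+1,\qquad|\lambda|\le\Lambda+C(j+j'+1)/m .$$
The integral of $F_{J,J'}$ over any cell is at most $\int f$, and cells have unit volume. Summing over cells, pairs, bases and signs bounds the left side by $C^{j+j'+1}N\int f$ times the mass of this enlarged region. By Lemma 2 and $\varepsilon\ge1/m$, that mass is at most $C^{j+j'+1}\varepsilon e^{Cn\varepsilon}$. ∎

## 4 Global Optimality of the Modified Algorithm

**Proposition 1.** *Let $\beta-\bar\beta$ be uniform on $(0,\varepsilon)$. With probability at least $1-C(n\varepsilon+e^{-n})$, Problem (1) has exactly one low local minimizer, and the modified algorithm returns the global minimizer from every low starting point. This includes the threshold solution and subsequent warm starts.*

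*Proof.* We may assume $n\varepsilon\le1$. The optimal value $\lambda^*(\nu)$ of $Q_\nu$ is concave, and its derivative is $-\bar t$ at a global minimizer. On $\mathcal E$, by (6), it runs through $(0,\Lambda]$ while $0<\bar\nu-\nu\le8\varepsilon$.

Select one global minimizer for each such ν. The selected vertices contribute exactly $\Lambda\,\mathbb P(\mathcal E)$ to $\mathsf M(\bar t)$. Lemma 2 gives $\mathsf M(\bar t)\le\Lambda e^{Cn\Lambda}$. Hence
$$
\mathsf M(\mathcal E\text{ fails, or the vertex is not the selected one})\le C\varepsilon(n\varepsilon+e^{-n}). \tag{11}
$$
Now apply (8). Descent from a low point ends at a low local minimizer. ∎

To show that the order $n\varepsilon$ is correct, we consider continuation. Start at the threshold solution. Run the modified algorithm at $\beta=\bar\beta+\eta,\bar\beta+2\eta,\dots$ below $\bar\beta+\varepsilon$, each time from the previous output. Let $F_\eta$ be the fraction of these runs whose output is not globally optimal.

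**Proposition 2.** *There is a constant $c_1>0$ such that, for $1/m\le\varepsilon\le c_1/n$,*
$$cn\varepsilon\le\mathbb E\liminf_{\eta\to0}F_\eta\le\mathbb E\limsup_{\eta\to0}F_\eta\le C(n\varepsilon+e^{-n}).$$

*Proof.* The values of β with a unique low local minimizer form a finite union of intervals, so the upper bound follows from Proposition 1. For the lower bound, we show that a vertex often ceases to be globally optimal well before it ceases to be locally optimal. Continuation keeps it during the interval between the two.

Restrict $\mathsf M$ to $t_0\varepsilon/8\le\lambda\le t_0\varepsilon/4$. The global minimizers alone give this restriction mass at least $c\varepsilon$. Normalize it to a probability measure $\mathsf N$. Since we may take $n\varepsilon\le1$, Lemma 4 holds for $\mathsf N$ without the factor $\varepsilon e^{Cn\varepsilon}$.

When $m\nu$ decreases by θ, the multipliers become $u_i-\theta v_i$, where $\sum_Bv_ia_i^\perp=0$ and $\sum_{B_\pm}v_i=1/2$. Let Θ be the first θ at which a multiplier reaches 0 or 1, and call its index the *exit index*. Put
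$$\sigma^2=1/|B_+|+1/|B_-|\ge4/(n+1).$$
An index is *lone* if it is the only member of its class in $B$.

*Step 1: moments.* For $i\in B$, let $(\Delta_i,\tau_i)$ be the edge direction with $d_i=1$ and $d_l=0$ on $B\setminus i$. In the notation of Lemma 3 with $S=B$, we have $\Delta_i=Z^{-1}\Pi e_i$. We claim that, for non-lone $i$ and $l\notin B$,
$$
\mathsf E^*_\omega d_l^2\le C,\qquad\mathsf E^*_\omega\|\Delta_i\|^{-2}\le C,\qquad\mathsf E^*_\omega v_i^2\le C\sigma^2. \tag{12}
$$

The first bound follows from Cramer's rule and (10). Replacing a column of $Z$ by $\Pi e_i$ gives an expected squared determinant at most $C(n-2)!$. Cramer's rule therefore also shows that each coordinate of $\Delta_i$ has second moment at most $C/n$ under $\mathsf P^*_\omega$.

For the second bound, put $x=\Sigma^{-1/2}\Pi e_i$, so that $\|x\|^2\ge1/2$. Rotate the rows of $\Sigma^{-1/2}Z$ so that $x$ lies along the first axis. Then $\|x\|/\|\Delta_i\|$ is the distance of the first row from the span of the others. Given those rows, under $\mathsf P_\omega$, this distance is $|g|$ for a normal variable $g$ of unit variance. The mean of $g$ is bounded, because
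$$\Sigma^{-1}\Pi e_i=\Pi e_i+\frac{(\Pi u_B)_i}{\|u\|^2-\|\Pi u_B\|^2}\,\Pi u_B$$
has bounded $\ell_1$-norm. The determinant weight is proportional to $g^2$, and $\mathbb Eg^4/\mathbb Eg^2\le C$.

For the third bound, let $h$ be the sum of the means of $a_l^\perp$ over $B_+$ and over $B_-$. We have $v_i=\sum_Bv_ld_l=-(\tau_{i,+}+\tau_{i,-})/2$. Averaging the edge equations within each class gives
$$v_i=\frac1{2|B_{y_i}|}-\frac12\langle h,\Delta_i\rangle .$$
The determinant weight depends only on $Z$. Given $Z$, the coordinates of $h$ are therefore independent Gaussians, with variance between $\sigma^2/2$ and $\sigma^2$.

The covariance between a coordinate of $h$ and the corresponding column of $Z$ has norm at most $2\|\Pi u_B\|/\|u\|^2\le C\sqrt n/m$. Gaussian regression thus gives $\mathsf E^*_\omega[h\mid Z]=Z^\top x'+O(1)e_1$, with $\|x'\|\le C\sqrt n/m$. It follows that $v_i$, given $Z$, is Gaussian with standard deviation of order $\sigma\|\Delta_i\|$ and with mean $O(\sigma+|(\Delta_i)_1|)$. This proves (12).

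*Step 2: the vertex often exits soon.* Form at least $(n-1)/2$ disjoint pairs within the classes of $B$. Vary the two multipliers of a pair with their sum fixed. This preserves ν, κ and λ, and changes (9) by a bounded factor. At either end of the permitted segment, one multiplier is 0 or 1.

Given the rest of the configuration, each pair therefore contains an index with $s_i\le s$ with probability at least $cs$. For a suitable $C_2$, with $\mathsf N$-probability at least $1/2$, some non-lone index has $s_i\le C_2/n$.

Choose such an index as a function of ω. By Step 1, with $\mathsf P^*_\omega$-probability at least $1/2$, the conditional mean of $v_i$ is $O(\sigma)$ and its conditional standard deviation is at least $c\sigma$. So with probability bounded below, $u_i$ moves toward its nearer endpoint at speed at least σ. Thus, for a constant $c_2>0$,
$$\mathsf N(\Theta\le T)\ge c_2,\qquad T:=C_2/(n\sigma).$$

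*Step 3: the exit is usually regular.* For $0<\delta<1$, call $i\in B$ *regular* if

- $|v_i|\le\sigma/\delta$ and $\|\Delta_i\|\ge\delta$, and
- no residual outside $B$ changes sign along the displacements $x(\Delta_i,\tau_i)$ with $|x|\le\delta/m$.

By (12), given ω, a non-lone index is irregular with probability at most $C\delta^2+\Xi$, where
$$\Xi=\sum_{l\notin B}\min\{1,\,C\delta^2/(mr_l)^2\}.$$
Lemma 4 gives $\mathsf N(\Xi)\le C\delta$. Hence $\Xi\le\sqrt\delta$ outside a set of probability $C\sqrt\delta$.

By (12) and Lemma 4, the probability that $\Xi\le\sqrt\delta$ and some irregular non-lone index has $s_i\le T|v_i|$ is at most
$$\mathsf N\Big(\sum_{i\in B}\min\{C\sqrt\delta,\ C/(ns_i)^2\}\Big)\le C\delta^{1/4}.$$
There is at most one lone index. If there is one, it has $v_i=1/2$, and $\sigma\ge1$. By Lemma 4 with $N=1$, it exits before $T$ with probability at most $C/n$.

Fix δ small enough, and then $c_1$ small enough. Using also (6) and (11), we find that with $\mathsf N$-probability at least $c_2/2$ all of the following hold:

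- $\mathcal E$ holds, $\bar\nu-\nu\le\varepsilon/2$, and the vertex is the only low local minimizer;
- $\Theta\le T$, and the exit index is regular.

Call such a pair of a vertex and a value ν *good*. Since $T/m\le C/(m\sqrt n)\le\varepsilon/2$, its exit occurs within our interval.

*Step 4: the delay.* Take a good pair with exit index $i$. Consider the parameter value at which $m\nu$ is still $\theta'\le\Theta$ above its exit value. Move by $\pm(\delta/m)(\Delta_i,\tau_i)$, choosing the sign whose cost in (5) vanishes at the exit. Then
$$G=\theta'|v_i|\delta/m^2\le\theta'\sigma/m^2 .$$
The norm of $w$ grows to at least $1+\delta^4/(3m^2)$. The normalized point is therefore strictly better if $\theta'<\lambda\delta^4/(3\sigma)$.

As ν decreases, λ stays at least $t_0\varepsilon/8$. Also $1/\sigma\ge n\Theta/C_2$. So the vertex is not globally optimal during the last fraction $cn\varepsilon$ of its remaining lifetime.

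For small η, continuation reaches the vertex near any nonexceptional good ν, and keeps it until the exit. The limiting length of failure at this vertex is thus at least $cn\varepsilon$ times the measure of its good values of ν. Contributions of different vertices add, because each run has one output. The good pairs have $\mathsf M$-mass at least $c\varepsilon$, and division by ε finishes the proof. ∎

## 5 A Ranking Algorithm beyond the Window

Past the window, a local minimizer may not be global, but its LP still locates the global one. We combine the modified algorithm with extreme point ranking, a classical device of Murty [10] and of Cabot and Francis [3].

**Algorithm** *(Ranking Extended ν-SVC Algorithm, with budget $N$)*

**Step 0.** Solve (3) and let $w_0$ be the threshold solution.

**Step 1.** Run the modified algorithm from $w_0$, and call its output $w$.

**Step 2.** List the $N$ basic feasible solutions of LP$(w)$ with the smallest objective values.

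**Step 3.** Normalize each of them, and return one with the smallest objective in (1).

Every nonoptimal basic solution has a better neighbor. Step 2 can therefore be carried out by best-first search, with polynomially many arithmetic operations per listed solution.

**Proposition 3.** *There are constants $c,C$ with the following property. Let $1/n\le\varepsilon\le c/\log^3(m/n)$, let $\beta-\bar\beta$ be uniform on $(0,\varepsilon)$, and put $D_0=Cn\varepsilon\log(1/\varepsilon)$. With probability at least $1-C/n$:*

*(a) Every low local minimizer $w$ and every global minimizer $w^*$ satisfy $\|w-w^*\|\le D_0/m$. Their bases differ by at most $8D_0$ exchanges.*

*(b) The algorithm with $N=\lceil e^{6D_0}\rceil$ solves at most $N$ LPs and returns a global minimizer.*

*Proof.* Put $L=\log(1/\varepsilon)$, $D_1=2m\rho_0$ and $g(D)=3\Lambda D^2/m$. We take the constant in $D_0$ large and then $c$ small, so that $\log n\le D_0\le D_1\le m$. We work at a low stationary vertex and use (8) to treat all such vertices at once. Below, $D_0\le D\le D_1$.

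*Step 1: counting basic solutions.* For a suitable constant, the event $\mathcal B=\{\|X_B\|\le C\sqrt n\}$ has $\mathsf P_\omega$-probability at least $1-100^{-n}$. A Gaussian polynomial $p$ of degree $k$ satisfies $\mathbb Ep^4\le9^k(\mathbb Ep^2)^2$. Applying this to $\det X_B$, Cauchy–Schwarz gives $\mathsf P^*_\omega(\mathcal B^c)\le e^{-n}$. By Lemma 2, we may assume $\mathcal B$ at a cost of $Ce^{Cn\varepsilon-n}$ in probability.

Consider a basic solution of LP$(w)$ with $mG\le g(D)$. Write its basis as $B'=(B\setminus J)\cup J'$, where $|J|=|J'|=j$. Since Λ is small, Lemma 1(c) gives $\rho<\rho_0$. Thus, on $\mathcal E\cap\mathcal B$,
$$
\sum_Js_i|d_i|\le g(D),\qquad\sum_J|d_i|\le Y:=Cn\rho_0. \tag{13}
$$
Let $N_j(D)$ count the basic solutions with $j$ exchanges that satisfy (13).

With the $a_i^\perp$ fixed, $d_J$ is a linear function of $r_{J'}$, with Jacobian $|\det X_B/\det X_{B'}|$. By Cauchy–Schwarz and (10),
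$$\mathsf E^*_\omega\big|\det X_{B'}/\det X_B\big|\le C(j+1).$$
Write $g=g(D)$. The set (13) lies in $\{\sum_J(s_i+g/Y)|d_i|\le2g\}$, whose volume is
$$\frac{(4g)^j}{j!}\prod_J\frac1{s_i+g/Y}.$$
Our assumptions give $Y/g\le C\varepsilon^{-4}$. The integral of this volume over $u_J$ is therefore at most $(CgL)^j/j!$.

Apply Lemma 4 with $F_{J,J'}$ equal to the conditional probability of (13), and with $N=\binom{n+1}j\binom mj$. For $j\le n$ this yields
$$
\frac{\mathsf M(N_j(D))}\varepsilon\le Ce^{Cn\varepsilon}\frac{(Cn\varepsilon LD^2)^j}{(j!)^3}. \tag{14}
$$

For $j=\lfloor n/2\rfloor$ and $D=D_1$, the right side is at most
$$Ce^{Cn\varepsilon}\big(C\varepsilon L\log^2(m/n)\big)^j\le e^{-n}.$$
We may therefore assume that no such solution exists. It follows that every basic solution with $mG\le g(D_1)$ has $j<n/2$. Otherwise, a descending simplex path from it to $B$ would pass through a basis with $j=\lfloor n/2\rfloor$.

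*Step 2: distant solutions are expensive.* Take a solution counted in (14) with $j<n/2$ and $D/2\le m\|\Delta\|\le D$. One class, say $+$, has at least $n/4$ members in $B\setminus J$. All of them satisfy $\langle a_i^\perp,\Delta\rangle=\tau_+$, so $|\tau_+|\le C\|\Delta\|$ on $\mathcal B$.

This class has at least $cm$ examples outside $J'$ with $u_i=0$. By Lemma 3, given everything else, they are independent $N(\mu,I)$ vectors conditioned on $r_i>0$. None of Δ, τ, $\mathcal B$ and (13) depends on them.

Each of them satisfies $r_i<\|\Delta\|$ and $d_i<-2\|\Delta\|$ with probability at least $c\|\Delta\|$. In that case it contributes at least $D/(2m)$ to $mG$. The expected number of such examples is at least $cD$, whereas $mG\le g(D)$ permits at most $6\Lambda D$. By Chernoff's inequality, the conditional probability of $mG\le g(D)$ is at most $e^{-cD}$.

Sum over $j$, using $\sum_jx^j/(j!)^3\le e^{3x^{1/3}}$, and over $D=2D_0,4D_0,\dots$ up to $D_1$. The total probability is at most
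$$Ce^{Cn\varepsilon}\sum_D\exp\big(C(n\varepsilon LD^2)^{1/3}-cD\big)\le C/n .$$
If $\|\Delta\|\le2$ and $G\le3\Lambda\|\Delta\|^2$, then Lemma 1(c) gives $\rho<\rho_0$, so these dyadic ranges cover all cases with $m\|\Delta\|>D_0$. We conclude that every basic solution satisfies
$$
\|\Delta\|\le2\ \text{ and }\ G\le3\Lambda\|\Delta\|^2\quad\Longrightarrow\quad\|\Delta\|\le D_0/m. \tag{15}
$$

*Step 3: the rank of a global minimizer.* Let $\mathcal L$ be the set of basic solutions with $mG\le g(D_0)$. For $D=D_0$, the numerator in (14) is at most $D_0^{3j}$. By Markov's inequality, outside probability $C/n$, we have $|\mathcal L|\le e^{5D_0}$, and every member of $\mathcal L$ has $j\le8D_0$.

A global minimizer is a low vertex. It therefore rescales to a basic solution of LP$(w)$ with $\|\Delta\|\le\sqrt3$ and
$$G\le\lambda\big(\sqrt{1+\|\Delta\|^2}-1\big)\le\Lambda\|\Delta\|^2 .$$
By (15), it has $\|\Delta\|\le D_0/m$ and belongs to $\mathcal L$. This proves (a) and the correctness claim in (b).

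*Step 4: the number of LPs.* Represent each iterate $w_k$ by its displacement $\Delta^{(k)}$ in the LP of the final output $w$. All iterates are low, so $\|\Delta^{(k)}\|\le\sqrt3$.

A multiple of the output is feasible for LP$(w_k)$. Hence the value of the next iterate is at most $\lambda\sqrt{1+\|\Delta^{(k)}\|^2}$, and its excess in (5) satisfies
$$G^{(k+1)}\le\tfrac\lambda2\big(\|\Delta^{(k)}\|^2+\|\Delta^{(k+1)}\|^2\big).$$
Together with (15), this gives
$$\|\Delta^{(k+1)}\|\le\max\{\|\Delta^{(k)}\|/2,\ D_0/m\}.$$
After $\log_2m+3$ iterations, all iterates lie in $\mathcal L$, and they are distinct until termination. Our assumptions imply $\log_2m\le n\le e^{D_0}$. The total number of LPs is therefore at most $e^{6D_0}$. ∎

## 6 Concluding Remarks

For balanced isotropic Gaussian classes, the loss of global optimality past the convexity threshold is governed by $n(\beta-\bar\beta)$. When this quantity is small, warm-started local search is globally optimal with high probability, and fine continuation fails at a rate proportional to it. In the range of Proposition 3, all low local minimizers lie within $O(n\varepsilon\log(1/\varepsilon)/m)$ of the global one. This is consistent with the small differences in test error reported in [13].

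Our guarantees are averaged over β in an interval, and the ranking algorithm gives no certificate of optimality. We have not shown that the failure probability of local search tends to one as $n\varepsilon\to\infty$. We also do not know whether the factor $\log(1/\varepsilon)$ in Proposition 3 is necessary.
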